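# When does Newton consensus converge at the Newton rate?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton consensus method of Guay (2020) updates its multipliers without exchanging or inverting Hessians. We ask whether, with infinitely fast inner loops, it keeps the global rate of the continuous Newton method. For smooth strongly convex costs with condition number $\kappa$, the exact Newton flow halves the dual gap in time $O(\log\kappa)$. We determine the order of the worst-case halving time of the limiting Newton consensus flow for every number of agents and every dimension. It is $\log\kappa$ for scalar problems with two or three agents, and $\kappa$ in all other cases. In dimension two or more, the slow decay can persist over any prescribed finite horizon. Quadratic costs never exhibit it, however different they are.

*Keywords:* Newton consensus, distributed optimization, convergence rate, lower bounds.

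## 1. INTRODUCTION

Second-order methods are used in distributed optimization to reduce the effect of ill conditioning. In continuous time this benefit is global. Along the Newton flow of a strongly convex function, the gradient decays at a rate fixed by the gain alone.

One class of distributed Newton methods averages Hessians over the network (Varagnolo et al., 2016). A second class keeps them local. Tutunov et al. (2019) split the dual Newton equation into two Laplacian systems, and Guay (2020) solves these systems with fast consensus loops. The latter paper outlines a stability proof for quadratic costs and observes in simulation a rate set by the dual gain. Niu and Wei (2022) note that the exact dual step requires a Hessian-weighted average of the local variables. They replace it by an average with fixed weights and prove a linear rate that depends on the conditioning. Primal methods with local Hessians include GIANT (Wang et al., 2018) and its network version, whose global bound also depends on the conditioning (Das et al., 2026). These upper bounds leave open whether the dependence is real or comes from the step size, the communication or the analysis.

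This study settles that question for Newton consensus. We remove discretization and communication lag altogether and examine the flow that remains. It retains a Newton-type global estimate if and only if the decision variable is scalar and there are at most three agents. Otherwise its worst-case halving time is proportional to the condition number. To our knowledge, neither the three-agent estimate nor the lower bounds were known.

Two earlier constructions are related to our examples. Arjevani and Shamir (2017) alter Hessians near query points to obtain oracle lower bounds in high dimension, and Bolte and Pauwels (2022) build planar convex functions with pathological trajectories. Our examples have dimension one or two, and the exact Newton flow is fast on them.

Section 2 defines the problem. Section 3 derives the limiting flow and states the classification. Section 4 treats scalar problems with at most three agents. Sections 5 and 6 construct the slow vector and scalar problems, and Section 7 concludes.

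## 2. PROBLEM DEFINITION

A network of $m\ge2$ agents seeks the minimizer $x^*$ of $\sum_i f_i(x)$ over $x\in\mathbb R^n$. The communication graph is undirected and connected, with Laplacian $\mathcal L$.

**Assumption 1.** The costs $f_i$ are $C^\infty$. There are constants $0<\alpha\le\beta\le\kappa\alpha$ such that $\alpha I\preceq\nabla^2f_i(x)\preceq\beta I$ for all $i$ and $x$.

Agent $i$ holds $y_i\in\mathbb R^n$. We write $y=(y_1,\dots,y_m)$, $\bar y=\frac1m\sum_i y_i$, $f(y)=\sum_i f_i(y_i)$, $H_i=\nabla^2f_i(y_i)$ and $H=\operatorname{diag}(H_i)$. The matrix $\mathcal M=\mathcal L\otimes I_n$ has range $V=\{g:\sum_i g_i=0\}$, and $P$ is the orthogonal projection onto $V$. The disagreement is $e=Py$, so that $e_i=y_i-\bar y$. The letter $C$ denotes positive absolute constants.

### 2.1 Dual problem

For a multiplier $\lambda$, put $g=-\mathcal M\lambda\in V$. The Lagrangian $f(y)+\lambda^T\mathcal My$ is minimized when $\nabla f_i(y_i)=g_i$. At this $y$, the dual gap is

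$$
D(g)=\sum_i\big(f_i^*(g_i)+f_i(x^*)\big)=\sum_i\big(f_i(x^*)-f_i(y_i)-g_i^T(x^*-y_i)\big),\tag{1}
$$

where $f_i^*$ is the convex conjugate. On $V$, the function $D$ has minimum zero, gradient $e$, and Hessian between $\beta^{-1}I$ and $\alpha^{-1}I$. Hence

$$
\tfrac\alpha2|e|^2\le D\le\tfrac\beta2|e|^2.\tag{2}
$$

Along a trajectory we write $D(t)$ for $D(g(t))$.

## 3. NEWTON CONSENSUS

The method of Guay (2020) is

$$
\begin{aligned}
\dot y&=\rho_dv, &\dot v&=-\gamma_d\big(Hv+\nabla f(y)+\mathcal M\lambda\big),\\
\dot z&=-\gamma\mathcal M(z-y), &\dot\delta&=-\gamma(\mathcal M\delta-Hz),\qquad \dot\lambda=\rho\delta,
\end{aligned}\tag{3}
$$

with positive gains and $\sum_i z_i(0)=0$. Equation (11) of that paper prints the opposite sign for $Hz$. We use the sign that gives dual ascent.

### 3.1 The limiting flow

Put $\xi=\mathcal M\delta$, so that $\dot g=-\rho\xi$ and $\dot\xi=-\gamma\mathcal M(\xi-Hz)$. Both $z$ and $\xi$ stay in $V$. For frozen $g$, the variables $(y,v,z,\xi)$ have the unique equilibrium

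$$\nabla f(y)=g,\qquad v=0,\qquad z=e,\qquad \xi=PHe.$$

The Jacobian there is block triangular. Two diagonal blocks equal $-\gamma\mathcal M|_V$. The eigenvalues of the third solve $s^2+\gamma_dhs+\gamma_d\rho_dh=0$, where $h$ is an eigenvalue of $H$. The Jacobian is therefore Hurwitz.

Start the inner variables at this equilibrium, and let $\rho_d,\gamma_d,\gamma\to\infty$ in fixed ratios. By Tikhonov's theorem (Khalil, 2002, Theorem 11.1), $g$ converges uniformly on bounded time intervals to the solution of

$$
\dot g=-\rho PHe,\qquad y_i=\nabla f_i^*(g_i).\tag{4}
$$

We call (4) the *Newton consensus flow*. It does not depend on the graph. Our upper bounds concern (4). Our lower bounds involve bounded time intervals, so they also apply to (3), with arbitrarily small loss, for this initialization and sufficiently high inner gains.

The exact dual Newton flow is different (compare Niu and Wei, 2022, Lemma 4):

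$$\dot g_i=-\rho H_i(y_i-\hat y),\qquad \hat y=\Big(\sum_j H_j\Big)^{-1}\sum_j H_jy_j.$$

It gives $\dot e=-\rho e$. By (2), it satisfies

$$
D(t)\le\kappa\exp(-2\rho t)D(0)\tag{5}
$$

for every problem obeying Assumption 1.

### 3.2 Worst-case halving time

**Proposition 1.** Let Assumption 1 hold, and suppose $\nabla^2f_i(x)\preceq\Gamma\nabla^2f_i(x')$ for all $i,x,x'$. Then (4) satisfies $D(t)\le\exp(-2\rho t/\Gamma)D(0)$.

*Proof.* We have $\dot D=-\rho e^THe$. Since $\sum_i g_i=0$, replacing $x^*$ by $\bar y$ in (1) cannot decrease the sum. Taylor's formula then gives $D\le\frac\Gamma2e^THe$. ∎

One can always take $\Gamma=\kappa$. This gives the same guarantee as for the first-order flow $\dot g=-\rho\alpha e$. For quadratic costs one can take $\Gamma=1$, so differences between the agents' Hessians cause no slowdown by themselves.

Let $T_{m,n}(\kappa)$ be the supremum of $\rho t$ over all costs obeying Assumption 1, all solutions of (4), and all times with $D(t)\ge D(0)/2>0$.

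**Theorem 1.** For $\kappa\ge2$,

$$
T_{m,n}(\kappa)=\begin{cases}\Theta(\log\kappa)&\text{if } n=1\text{ and }m\in\{2,3\},\\ \Theta(\kappa)&\text{otherwise.}\end{cases}
$$

The implied constants are absolute, except that the lower constant for $n=1$, $m\ge4$ may depend on $m$.

Proposition 1 gives $T_{m,n}(\kappa)\le\frac12\kappa\ln2$. Identical quadratic costs give $T_{m,n}(\kappa)\ge\frac12\ln2$, so the lower bounds need proof only for large $\kappa$. The next three sections prove the remaining assertions. From now on we rescale time so that $\rho=1$ in the proofs.

For $n=1$, write $h_i=f_i''(y_i)$. Then (4) becomes

$$
\dot g_i=c-u_i,\qquad u_i=h_ie_i,\qquad c=\frac1m\sum_j u_j.\tag{6}
$$

## 4. CONVERGENCE ANALYSIS FOR AT MOST THREE SCALAR AGENTS

**Theorem 2.** Let $n=1$ and $m\in\{2,3\}$. Under Assumption 1, every solution of (4) satisfies

$$D(t)\le C\kappa\exp(-\rho t/C)\,D(0).$$

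Moreover, $T_{m,1}(\kappa)\ge\frac12\ln(\kappa/4)$.

*Proof.* For $m=2$, equation (6) gives $\dot e=-\frac14(h_1+h_2)(h_1^{-1}+h_2^{-1})e$. The coefficient has modulus at least one, so (5) holds.

Let $m=3$. Translate $x$ and subtract linear terms from the costs so that $x^*=0$ and $f_i'(0)=0$. Then $g_i$ has the sign of $y_i$, and $\min_i y_i\le0\le\max_i y_i$. Put $R=\max_i y_i-\min_i y_i$. An agent with the largest $y_i$ is called *top*, and one with the smallest is called *bottom*.

On a nonconstant solution, $e$ never vanishes and $D$ strictly decreases. The lines $e_i=0$ cut the plane $V$ into six sectors. Let $\phi(t)\in\mathbb R$ be a continuous polar angle of $e(t)$, scaled so that the boundary rays correspond to the integers. A full turn changes $\phi$ by 6. We show that full turns contract $D$, and that $R$ contracts while the turning is bounded.

*Step 1: returns to a ray.* Suppose $s<t$ and $e(t)=\theta e(s)$ with $\theta>0$. Let $\Delta$ denote increments from $s$ to $t$. Convexity gives $e(s)^T\Delta g\le\Delta D<0$, and monotonicity of the gradient gives $(\theta-1)e(s)^T\Delta g\ge0$. Thus $\theta\le1$.

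Now $\Delta y_i=\Delta\bar y-(1-\theta)e_i(s)$. These increments cannot all be positive, or all negative, because $\sum_i\Delta g_i=0$. Hence *the top agent has not risen and the bottom agent has not fallen.*

Next suppose only that $\phi(t)$ is an integer. Let $p$ and $q$ be the top and bottom agents at time $t$, and put $W=g_p-g_q$. The entries of $e(t)$ are $R(t)/2$, $0$ and $-R(t)/2$. Convexity gives

$$D(s)-D(t)\ge\tfrac12R(t)\big(W(s)-W(t)\big),\qquad D(t)\le\tfrac12R(t)W(t).$$

Consequently,

$$
W(s)\le W(t)\,D(s)/D(t)\qquad(s\le t).\tag{7}
$$

*Step 2: a full turn contracts the gap.* We claim that there is an absolute $\vartheta\in(0,1)$ such that $D(t)\le\vartheta D(s)$ whenever $s<t$, $\phi(s)\in\mathbb Z$ and $|\phi(t)-\phi(s)|=6$.

Otherwise there is a sequence of problems and full turns with $D(t)/D(s)\to1$. Passing to a subsequence, assume that the initial ray and the orientation are fixed, and let $\phi$ run from 0 to 6. Let $t_k$ be the first time in $[s,t]$ with $\phi=k$. Multiply the costs by a common constant so that $\max_k|g(t_k)|=1$. Along a further subsequence, $g(t_k)\to G_k$ for $0\le k\le6$.

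Consider two times $s'\le t'$ of the turn at which $e$ lies on the same boundary ray. By Step 1, $g_p(s')-g_p(t')$ and $g_q(t')-g_q(s')$ are nonnegative. By (7), their sum is $o(1)W(s')$. Hence $g(t')-g(s')=o(|g(s')|)$. In particular, $G_6=G_0$. Also $g(s_k)\to G_{k-1}$, where $s_k$ is the last time before $t_k$ with $\phi=k-1$.

Let $p,q,W$ now refer to the time $t_k$. On $[s_k,t_k]$ we have $e_p\ge0\ge e_q$, so $\dot W=u_q-u_p\le0$. Together with (7), this gives $W(s_k)-W(t_k)\to0$. Thus $G_k-G_{k-1}$ has equal $p$th and $q$th entries, and so it is orthogonal to $e(t_k)$. Since it belongs to $V$, it is also orthogonal to $y(t_k)$. Therefore, for *every* member of the sequence,

$$
\sum_{i=1}^3\sum_{k=1}^6y_i(t_k)\,(G_{k,i}-G_{k-1,i})=0.\tag{8}
$$

We use a strict form of cyclic monotonicity (Rockafellar, 1970, Section 24). Choose a member of the sequence so late that $G_{k,i}>G_{l,i}$ implies $g_i(t_k)>g_i(t_l)$, and hence $y_i(t_k)>y_i(t_l)$. The inner sum in (8) equals

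$$\int_{\mathbb R}\sum_{k=1}^6y_i(t_k)\big(\mathbf 1_{G_{k,i}>a}-\mathbf 1_{G_{k-1,i}>a}\big)\,da.$$

The closed sequence $G_{0,i},\dots,G_{6,i}$ crosses a level $a$ equally often in each direction. The value of $y_i$ at the end of any upward crossing exceeds its value at the end of any downward crossing. The integral is therefore positive unless the sequence is constant.

By (8), all the $G_k$ coincide. Each agent is top at some $t_k$, where $g_i\ge0$, and bottom at another, where $g_i\le0$. Hence all the $G_k$ vanish, contradicting the normalization.

*Step 3: bounded turning contracts the range.* Fix an integer $k$ and let $E=\{t:\phi(t)\in[k,k+1]\}$. Up to relabeling and reflection, $e_3<0\le e_1,e_2$ on $E$. There $R\le2|e_3|$, and

$$\dot y_3=\frac{u_1+u_2-2u_3}{3h_3}\ge\frac23|e_3|\ge\frac R3.$$

An excursion out of $E$ that returns to $E$ does so through the ray by which it left. By Step 1, the increment of $y_3$ over the excursion is nonnegative. Thus, for $a<b$ in $E$,

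$$
\frac13\int_{E\cap[a,b]}R\,dt\le y_3(b)-y_3(a)\le R(a).\tag{9}
$$

Since $g_3(b)\ge g_3(a)$, some $i\in\{1,2\}$ has $y_i(b)\le y_i(a)$. Hence

$$
R(b)\le2\big(y_i(b)-y_3(b)\big)\le2R(a).\tag{10}
$$

Suppose now that $|\phi-\phi(s)|\le7$ on $[s,t]$. At most 15 such sets $E$ cover this interval. Let $s\le a<b\le t$. Apply (10) from $a$ to the last time up to $b$ spent in the current set, then repeat with the next set. This gives $R(b)\le2^{15}R(a)$. By (9), it follows that $\int_a^bR\le CR(a)$, and therefore $(b-a)R(b)\le CR(a)$. So $R$ halves within an absolute time, and

$$
R(t)\le C_1\exp\big(-(t-s)/C_1\big)R(s)\tag{11}
$$

for an absolute $C_1>1$.

*Step 4: conclusion of the upper bound.* Cut $[0,t]$ each time $\phi$ first differs by 7 from its value at the previous cut. This produces $J$ complete pieces and a remainder. Each complete piece contains a turn as in Step 2. Using (2), (11) and $R^2/2\le|e|^2\le R^2$, we obtain

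$$\frac{D(t)}{D(0)}\le\vartheta^J,\qquad \frac{D(t)}{D(0)}\le2\kappa C_1^{2J+2}\exp(-2t/C_1).$$

Choose $r\in(0,1)$ with $\vartheta^{1-r}C_1^{2r}=1$. The geometric mean of these bounds, with weights $1-r$ and $r$, does not involve $J$ and gives the required estimate.

*Lower bound.* Let $\kappa>4$ and $a=\kappa^{-1/2}$. Give all agents the same even cost $f_0$, with $1\le f_0''\le\kappa$, $f_0''=\kappa$ on $[-a,a]$, and $f_0''=1$ outside $[-2a,2a]$. Start from $y=(1,-1)$ or $y=(1,-1,0)$. Then $c=0$, $y_1=\exp(-t)$ and $D=2\int_0^{y_1}xf_0''(x)\,dx$. When $y_1=2a$, the gap is at least 1 and has decreased by at most 1. This happens at $t=\frac12\ln(\kappa/4)$. ∎

## 5. SLOW VECTOR PROBLEMS

**Theorem 3.** Let $m\ge2$, $n\ge2$, $\kappa\ge1$ and $t_f>0$. There are costs obeying Assumption 1 and a solution of (4) such that

$$D(t)\ge\exp(-C\rho t/\kappa)\,D(0)>0\qquad(0\le t\le t_f).$$

*Proof.* It suffices to treat large $\kappa$ and $n=2$. Further coordinates can be given identical quadratic costs and started at the optimum. We make the multiplier follow a tightly wound spiral.

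*Step 1: two groups.* Divide the agents into two groups, in proportions $w_1,w_2\in[1/3,2/3]$. Within a group, the costs and initial states agree. Indices now refer to groups. Write $g_1=p/w_1$ and $g_2=-p/w_2$, and put

$$F_1(p)=w_1f_1^*(p/w_1),\qquad F_2(p)=w_2f_2^*(-p/w_2),\qquad G_i=\nabla^2F_i=(w_iH_i)^{-1}.$$

Let $d=\nabla F_1+\nabla F_2=y_1-y_2$. Then $e_1=w_2d$ and $e_2=-w_1d$, so (4) reduces to

$$
\dot p=-(\omega_1G_1^{-1}+\omega_2G_2^{-1})d,\qquad\omega_1=w_2^2,\quad\omega_2=w_1^2.\tag{12}
$$

Moreover $D=m\big(F_1+F_2-\min(F_1+F_2)\big)$. We construct $F_1,F_2$ and recover the costs by conjugation.

*Step 2: derivatives along a spiral.* Fix $\sigma\ge1$. Take a compact arc $p(s)$ of an inward logarithmic spiral, parametrized by arc length, such that

$$p=-a(s)(\mathbf t+\sigma\mathbf n),\qquad a(s)>0.$$

Here $\mathbf t,\mathbf n$ are the unit tangent and normal, and $\mathbf n'=-k\mathbf t$. Choose the arc so long that $|p|^2$ decreases along it by a factor exceeding $\exp(4t_f/\sigma^2)$.

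Let $\eta>0$ be small and put $\theta=s/\eta$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with all other data fixed. Define

$$\zeta_{1,2}(\theta)=\tfrac12\sin2\theta\mp3\cos\theta,$$

where the upper sign belongs to index 1. On a slightly longer arc, solve

$$
\epsilon_i'=b_i\,\tilde\sigma\,\zeta_i'(\theta),\qquad b_i=1-k\epsilon_i,\qquad\tilde\sigma=\sigma-\frac{\epsilon_1+\epsilon_2}{2a},\tag{13}
$$

with zero initial values. The right side is smooth, and is periodic with mean zero in $\theta$. By periodic averaging (Khalil, 2002, Theorem 10.4), the solution exists on this arc and is $O(\eta)$. Substitution in (13) shows that $\tilde\epsilon_i=\epsilon_i-\eta\sigma\zeta_i(\theta)$ satisfies

$$
\tilde\epsilon_i=O(\eta),\qquad\tilde\epsilon_i'=O(\eta),\qquad\tilde\epsilon_i''=O(1).\tag{14}
$$

Let $K\ge90$ be an absolute constant, to be fixed in Step 3. Put $\sigma_i=\tilde\sigma\zeta_i'(\theta)$ and $\Delta_{1,2}=K\sigma^2\omega_{1,2}(3\mp2\sin\theta)$. On the arc we prescribe

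$$
F_i=\tfrac12|p|^2,\qquad\nabla F_i=p+\epsilon_i\mathbf n,\qquad
G_i=\begin{bmatrix}b_i&b_i\sigma_i\\ b_i\sigma_i&b_i\sigma_i^2+\Delta_i\end{bmatrix},\tag{15}
$$

with the matrix written in the frame $(\mathbf t,\mathbf n)$. By (13), its first column is the derivative of the prescribed gradient along the arc.

With these data, $d=-2a(\mathbf t+\tilde\sigma\mathbf n)$ and

$$G_i^{-1}(\mathbf t+\tilde\sigma\mathbf n)=\Big(\frac1{b_i}-\sigma_i\frac{\tilde\sigma-\sigma_i}{\Delta_i}\Big)\mathbf t+\frac{\tilde\sigma-\sigma_i}{\Delta_i}\mathbf n.$$

Since $\tilde\sigma-\sigma_{1,2}=\mp\tilde\sigma\sin\theta\,(3\mp2\sin\theta)$, the normal components cancel in (12). What remains is

$$\dot p=2a\Big(\frac{\omega_1}{b_1}+\frac{\omega_2}{b_2}+\frac{6\tilde\sigma^2\sin^2\theta}{K\sigma^2}\Big)\mathbf t.$$

Because $\omega_1+\omega_2\le5/9$, the bracket lies in $(0,1]$ for small $\eta$. The solution therefore follows the arc, and

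$$
\frac d{dt}|p|^2\ge-4a^2\ge-\frac4{\sigma^2}|p|^2.\tag{16}
$$

Started at the outer end, it remains on the arc until time $t_f$.

*Step 3: convex extension.* Let $r$ be the signed distance to the spiral, so that $(s,r)$ are coordinates near the longer arc. Put

$$q_i(s)=b_i\sigma_i^2+\Delta_i-1,\qquad q_0=K\sigma^2/10,\qquad\mu=\eta/(20\sigma).$$

For small $\eta$ we have $q_0\le q_i\le3K\sigma^2$, $q_i'=O(\eta^{-1})$ and $q_i''=O(\eta^{-2})$.

Fix a smooth compactly supported function $\psi$ with $|\psi|\le1$ and $\psi(r)=r$ near zero. Choose another, $\Psi$, with $\Psi(r)=r^2/2$ near zero and

$$-1/(12K\sigma^2)\le\Psi''\le1.$$

This is possible because its support may be arbitrarily long. Define

$$
\begin{aligned}
U_i(s,r)={}&\eta\sigma\zeta_i(\theta)\,\mu\,\psi(r/\mu)+\tilde\epsilon_i(s)\sqrt\eta\,\psi(r/\sqrt\eta)\\
&+q_0\,\eta\,\Psi(r/\sqrt\eta)+(q_i(s)-q_0)\,\eta^4\Psi(r/\eta^2).
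\end{aligned}
$$

Let $\chi(s)\in[0,1]$ be a smooth cutoff, equal to one near the original arc and supported inside the longer arc. Set $F_i=\frac12|p|^2+\chi U_i$ on the plane, with the perturbation extended by zero. At $r=0$ we have $U_i=0$, $\partial_rU_i=\epsilon_i$ and $\partial_r^2U_i=q_i$. Thus (15) holds.

As $\eta\to0$, the support shrinks to the spiral, $U_i\to0$ in $C^1$, and its second derivatives stay bounded. In the frame $(\mathbf t,\mathbf n)$ we therefore have, uniformly,

$$\nabla^2F_i=(1-\chi)I+\chi\big(I+\partial^2_{(s,r)}U_i\big)+o(1).$$

The four terms of $U_i$ contribute as follows.

- The first has $ss$, $sr$ and $rr$ derivatives bounded in modulus by $1/4$, $C\sigma$ and $C\sigma^2$, with $C$ independent of $K$.
- The second contributes $o(1)$, by (14).
- Up to $o(1)$, the last two contribute only to the $rr$ entry. Their joint contribution lies in $[-1/4,\,3K\sigma^2]$. It is at least $q_0-1/4$ on the support of the first term, because $\mu=o(\sqrt\eta)$.

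For a sufficiently large absolute $K$, these bounds give $I+\partial^2_{(s,r)}U_i\succeq(\frac12-o(1))I$. Hence, for small $\eta$,

$$\tfrac13I\preceq\nabla^2F_i\preceq C\sigma^2I\quad\text{on }\mathbb R^2.$$

The corresponding costs are smooth and have condition number at most $C_0\sigma^2$, with $C_0$ absolute. Take $\sigma^2=\kappa/C_0$. Both $F_i$ equal $\frac12|p|^2$ near the origin and on the arc, so $D=m|p|^2$ along the solution. Inequality (16) completes the proof. ∎

## 6. SLOW SCALAR PROBLEMS

**Theorem 4.** For every $m\ge4$ there is $c_m>0$ such that $T_{m,1}(\kappa)\ge c_m\kappa$ for all $\kappa\ge1$.

The example works like a clock escapement. Stiff agents hold a gap of order $\kappa$, but wait at points where their curvature is small. Two other agents repeat a cycle that takes a fixed amount of time and releases only a bounded amount of the gap.

*Proof.* Put $N=m-3$ and $\ell=2N+3$, and fix

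$$B=8m,\quad K=mB,\quad a=\frac1{48m^2},\quad L=\frac{240m^3}{a},\quad b=\frac1{18mL},\quad\epsilon=\frac b{10}.$$

Let $\Lambda$ be large. In this proof, constants in $O(\cdot)$ depend only on $m$, and $u^-=\max(-u,0)$.

*Step 1: the first three costs.*

- Agent 1 has $g_1=y_1+2$ on the interval $[-2,2N+1]$, which corresponds to $0\le g_1\le\ell$. Its curvature is smooth, lies in $[1,\Lambda]$, and equals $\Lambda$ at distance at least $1/\Lambda$ from this interval. In particular, $h_1=\Lambda$ if $g_1\le-1$ or $g_1\ge\ell+1$.
- Agent 2 has $g_2=By_2$.
- Agent 3 has $g_3=(1+L\Lambda)y_3-\epsilon\sin(L\Lambda y_3/\epsilon)$, so $1\le h_3\le3L\Lambda$.

We call the points where $h_3=1$ *notches*. Consecutive notches are at most $7\epsilon$ apart in $g_3$. A change of $O(1)$ in $g_3$ changes $y_3$ by $O(1/\Lambda)$.

The remaining $N$ agents share a state $y_4$ and a cost $f_4$, to be constructed. We work in the region

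$$
|y_3|,\ |y_4+2|\le2\epsilon,\qquad-1\le g_1\le2B,\qquad-\tfrac94\le y_2\le-1+2mb.\tag{17}
$$

There $y_1$ is within $O(1/\Lambda)$ of $[-2,2N+1]$, and

$$
\big|e_3-(2N-y_1-y_2)/m\big|\le4\epsilon.\tag{18}
$$

For large $\Lambda$, direct substitution gives

$$
\begin{gathered}
|e_i|\le2m,\qquad|u_2|\le2K,\qquad e_4\le-1/m,\\
e_3\ge-(y_2+1)/m-5\epsilon\ge-3b,\qquad u_3\ge-\Lambda/(2m),\\
e_1\le-1/m\ \text{ if }g_1\le0,\qquad e_1\ge2\ \text{ if }y_1\ge2N+\tfrac12.
\end{gathered}\tag{19}
$$

*Step 2: the last cost as a control.* Put $S=u_1+u_2+u_3$. In (6), prescribing $c$ amounts to prescribing

$$
h_4=\frac{S-mc}{N|e_4|},\qquad\text{which gives}\qquad\dot y_4=|e_4|\,\frac{S-3c}{S-mc}.\tag{20}
$$

We use controls $c=O(\Lambda)$ that satisfy one of two conditions:

$$\text{(A)}\quad c\le-1\ \text{ and }\ S>3c;\qquad\qquad\text{(B)}\quad S\ge1+\max(3c,2mc).$$

Either condition implies $S-mc\ge1$ and

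$$
1/(2m^2)\le h_4\le O(\Lambda),\qquad0<\dot y_4\le4m.\tag{21}
$$

Since $y_4$ increases, $h_4(t)$ can later be read as a function of $y_4$.

*Step 3: one cycle.* Start from a state with $|y_3|,|y_4+2|\le\epsilon$ and

$$
0\le g_1\le\ell,\qquad-2\le y_2\le-1+mb+\epsilon.\tag{22}
$$

We apply four feedback laws in turn. The cycle will last at least $\epsilon/K$, move $y_3$ and $y_4$ by $O(1/\Lambda)$, and restore (22). Each estimate is derived while (17) holds, and together the estimates prevent an exit from (17). Time $t$ and increments $\Delta$ are measured from the start of each phase.

**Phase I.** Use $c=-\Lambda/(4m)-u_1^-/2$ until $y_2=-2$.

By (19), $S-3c\ge\Lambda/(4m)-2K>0$, so (A) holds. At $g_1=-1$ we have $u_1^-\ge\Lambda/m$ and $\dot g_1>0$. At $g_1=\ell$ we have $\dot g_1<0$. Hence $-1\le g_1\le\ell$. Since $\dot g_2\le-\Lambda/(5m)$, the phase lasts $O(1/\Lambda)$.

**Phase II.** Use $c=u_3/(2m)-u_1^-/2-K$ until $y_2=-1-a$.

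Here $e_3\ge a/(2m)$, so $u_3>0$. Condition (B) follows from

$$S\ge u_3-u_1^--2K,\qquad\max(3c,2mc)\le u_3-u_1^--3K.$$

Again $\dot g_1>0$ at $g_1=-1$. If $g_1<0$, then $\dot g_1\ge u_1^-/2-K$. If $g_1\ge0$, then $u_1^-/2\le m\le K$. Integrating the derivative of $\min(g_1,0)$ therefore gives

$$\tfrac12\int_0^tu_1^-\le1+Kt.$$

Next, $\dot g_3\le-u_3/2$, so $\dot y_3\le-a/(4m)$ and $-\Delta g_3\ge L\Lambda at/(4m)-2\epsilon$. Also $u_3\ge-\dot g_3-u_1^-/2-K$. Inserting these bounds in $\dot g_2=c-u_2$ yields

$$\Delta g_2\ge\frac{La}{8m^2}\Lambda t-2-O(t).$$

For large $\Lambda$, this gives $y_2\ge-2-2/B>-9/4$. Since $\Delta g_2\le B$, it also gives $\Lambda t\le10m^2B/(La)$.

As $|\dot g_1-\dot g_2|=|u_2-u_1|\le3m\Lambda$, we conclude that $|\Delta g_1-\Delta g_2|\le B/8$. Hence $g_1<2B$ throughout. At the end, $\Delta g_2=B(1-a)$ and so $g_1\ge3B/4$.

**Phase III.** Use $c=\Lambda/(2m)$ until $y_2=-1+mb$.

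While $g_1\ge\ell+1$, we have $u_1\ge2\Lambda$. Thus (B) holds and $-2m\Lambda\le\dot g_1<0$. Also $\dot g_2\ge\Lambda/(3m)$, and the required increment of $g_2$ is at most $2aB$. Therefore $\Lambda t\le6maB$, and $g_1$ falls by at most $12m^2aB=B/4$. So $g_1\ge B/2>\ell+1$ throughout. At the end, (18) gives $e_3\le-b/2$.

Phases I to III last $O(1/\Lambda)$ and have $\dot g_3=O(\Lambda)$. With (21), this shows that they move $y_3$ and $y_4$ by $O(1/\Lambda)$.

**Phase IV.** Use $c=\min\{-1,\ S/3-1/\Lambda\}$ for a time $\epsilon/K$.

Condition (A) holds by definition. We first argue while $e_3<0$ and $y_1>2N+\frac12$.

At a notch, $\dot g_3=c+|e_3|<0$. Agent 3 cannot cross a notch upward, so $\Delta g_3\le7\epsilon$. Since $u_1\ge0\ge u_3$, we have $c\ge u_3/3-K$. Substituting $u_3=c-\dot g_3$ gives $c\ge-\dot g_3/2-3K/2$. Consequently,

$$-5\epsilon\le\int_0^tc\le0.$$

It follows that $|\Delta g_2|\le7\epsilon$, so $|\Delta y_2|\le\epsilon$. As $\dot g_3\ge c$, we also have $|\Delta g_3|\le7\epsilon$. When $g_1\le\ell$, we have $\dot g_1\ge c-2m$, and hence $y_1\ge2N+1-7\epsilon$. By (18),

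$$e_3\le-b+8\epsilon/m+4\epsilon<0.$$

The two provisional inequalities therefore persist for the whole phase.

It remains to bound the motion of $y_4$. We have $\dot y_1\le-e_1\le-2$. After a time $O(1/\Lambda)$, agent 1 thus enters the interval where $h_1=1$, and it stays there. During this short time, (21) bounds the motion of $y_4$ by $O(1/\Lambda)$. Afterwards $e_2\le-1/2$ gives $S\le2m-B/2<-3$. Hence $c=S/3-1/\Lambda$, and (20) yields $\dot y_4\le6m/\Lambda$.

This phase also moves $y_3$ and $y_4$ by $O(1/\Lambda)$, and it restores (22).

*Step 4: repetition and realization.* Start with $y_3=0$, $y_4=-2$ and (22). For a sufficiently small $\tau>0$ depending only on $m$, the cycle can be repeated $J=\lfloor\tau\Lambda\rfloor$ times. This defines a piecewise continuous input $h_4(t)$ for (6) on an interval of length at least $J\epsilon/K$.

Mollify this input in time. Its bounds are preserved, and the resulting states converge uniformly to the original ones as the mollifier shrinks. The condition $\dot y_4>0$ is equivalent to $S-3h_4e_4>0$. This expression is affine in $h_4$, with coefficients continuous in the state, and it has a positive minimum over the finitely many closed phases. The condition therefore survives a sufficiently fine mollification.

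Now $y_4(t)$ is smooth with positive derivative. Define $f_4''(y_4(t))=h_4(t)$, and extend this function smoothly, with bounds as in (21), so that $f_4''=\Lambda$ on $[-3/2,\infty)$. Choose $f_4'(-2)$ so that the initial gradients of all $m$ agents sum to zero. We obtain a solution of (4) for smooth costs with condition number $O(\Lambda)$.

*Step 5: the gap.* Consider the last sum in (1) at time zero. Its terms are nonnegative. If $x^*\le-1$, the term of agent 3 is at least $\Lambda/8$. If $x^*>-1$, the term of agent 4 is at least $\Lambda/8$. Thus $D(0)\ge\Lambda/8$.

During the run, $g_1$ and $g_2$ stay bounded and $g_3$ changes by $O(J)$. So does $g_4$, because the gradients sum to zero. Convexity gives

$$D(0)-D(t)\le e(0)^T\big(g(0)-g(t)\big)=O(J).$$

After decreasing $\tau$ if necessary, $D(t)\ge D(0)/2$ for a time at least $\lfloor\tau\Lambda\rfloor\epsilon/K$. Taking $\Lambda$ to be a small multiple of $\kappa$ proves the claim for large $\kappa$. Identical quadratic costs cover bounded $\kappa$. ∎

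Proposition 1 and Theorems 2 to 4 together prove Theorem 1.

## 7. CONCLUSION

For smooth strongly convex costs, the limiting Newton consensus flow has a worst-case halving time of order $\log\kappa$ exactly when the problem is scalar with at most three agents. In every other case the order is $\kappa$, although the exact dual Newton flow satisfies (5) on the same problems. The loss comes from the direction that the inner loops compute, so it persists on every connected graph as their gains increase.

The slow behavior is a transient. For a fixed problem, the argument of Proposition 1 applies near the optimum with $\Gamma$ close to one. Our examples also have no uniform bound on their third derivatives. The sharp rate under such a bound remains open, as does the question whether scalar problems with $m\ge4$ can sustain the slow rate through arbitrarily many halvings.

## REFERENCES

Arjevani, Y. and Shamir, O. (2017). Oracle complexity of second-order methods for finite-sum problems. In *International Conference on Machine Learning*. arXiv:1611.04982.

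Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195. arXiv:2001.07999.

Das, S., Schenato, L., and Dey, S. (2026). On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm. arXiv:2602.14830.

Guay, M. (2020). A Newton consensus method for distributed optimization. *IFAC-PapersOnLine*, 53(2), 5417–5422.

Khalil, H.K. (2002). *Nonlinear Systems*, 3rd edition. Prentice Hall.

Niu, X. and Wei, E. (2022). DISH: A distributed hybrid primal-dual optimization framework to utilize system heterogeneity. arXiv:2206.03624.

Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.

Tutunov, R., Bou Ammar, H., and Jadbabaie, A. (2019). Distributed Newton method for large-scale consensus optimization. *IEEE Transactions on Automatic Control*, 64(10). arXiv:1606.06593.

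Varagnolo, D., Zanella, F., Cenedese, A., Pillonetto, G., and Schenato, L. (2016). Newton-Raphson consensus for distributed convex optimization. *IEEE Transactions on Automatic Control*, 61(4), 994–1009.

Wang, S., Roosta-Khorasani, F., Xu, P., and Mahoney, M.W. (2018). GIANT: Globally improved approximate Newton method for distributed optimization. In *Advances in Neural Information Processing Systems*. arXiv:1709.03528.
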